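# On the Complexity of Restricting a Perceptron to the Minimal Basis of Its Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal basis of a polyhedral region consists of the half-spaces that carry its boundary. We study the cost of allowing no other unit in the first layer of a perceptron. In every sufficiently large fixed dimension $n$, some regions with a three-layered perceptron of $h$ units need $h^{\Omega(n)}$ units on their minimal basis, at any depth, if the weights after the first layer are nonnegative.

Two further bounds hold for regions whose two-layered perceptron has just one unit outside a minimal basis of at most $h$ half-spaces. For large $n$ and $h\ge 64n$, three-layered perceptrons on that basis may need $(h/n)^{\Omega(n)}$ units, with weights of any sign, if the second or the third layer has bounded integer weights. In unbounded dimension, expressions by unions and intersections may need length $2^{\Omega(h)}$. All three bounds are optimal up to the constant in the exponent.

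With the dimension part of the input, deciding whether the minimal basis suffices for two layers is $\Theta_2^p$-complete. Deciding whether a given basis and one more half-space suffice is $\Sigma_2^p$-complete.

## 1 Introduction

A perceptron that classifies a polyhedral region $V\subset\mathbb R^n$ exactly needs a first-layer unit for every hyperplane carrying a facet of $V$. The corresponding half-spaces form the minimal basis $\mathcal H_V$. Inside the class $\mathcal{LP}_2$ of regions computable with two layers, Mayoraz [May96] singled out the class $\overline{\mathcal{LP}}_2$ of those that need no other hidden unit. He notes that the inclusion is strict. He reports, from joint work with Ramana, that the fully dimensioned iterated differences of polyhedra of [ZAW92] lie in the smaller class. He also shows that deciding whether a prescribed basis suffices for two layers is co-NP-complete.

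One might hope to extend these results, by trading the other hidden units for a few more layers, or by deciding within co-NP whether they are needed. Solid modelling gives some support to the first hope. A simple polygon has an expression by unions and intersections that uses each side once [DGHS93]. This fails for polyhedra in $\mathbb R^3$, but an expression of cubic length in the number of faces exists [PY90], and quadratic lower bounds are known for normal forms [Dey91].

We show that both hopes fail, in the following senses.

- Membership in $\overline{\mathcal{LP}}_2$ is $\Theta_2^p$-complete, even when a two-layered perceptron for the region is supplied (Theorem 5).
- Deciding whether one new hidden unit completes a given basis, the basic step of a constructive training algorithm, is $\Sigma_2^p$-complete (Theorem 6).
- Removing a single unit outside $\mathcal H_V$ from a two-layered perceptron can force three-layered perceptrons with one layer of small integer weights, or expressions by unions and intersections, to be as large as the trivial construction, up to the constant in the exponent (Theorems 7 and 9).
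- Starting from three layers, the same happens in fixed dimension for perceptrons of any depth with nonnegative weights after the first layer (Theorem 12).

We know of no earlier superpolynomial gap between the minimal basis and an arbitrary basis for these models, nor of a gap whose exponent grows with the dimension. Some restriction on the later layers is unavoidable (Proposition 2).

The common idea is to cover one hyperplane with pieces of the region. The hyperplane then leaves the boundary, but it still separates two complicated sets. Theorems 7 and 9 combine this construction with known Boolean lower bounds. Theorem 12 needs a circuit lower bound for inputs that fit in fixed dimension, which we prove in full.

## 2 Formalization of the problems

A *basis* of $V$ is a finite set of half-spaces such that $V$ is a union of intersections of its elements. We write $1_H$ for the characteristic function of $H$ and $\partial H$ for its boundary.

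**Definition 2.1** A *solid* is a nonempty finite union of fully dimensioned polytopes. A closed half-space $H$ is *essential* for a solid $V$ if $V\cap B=H\cap B$ for some open ball $B$ centred on $\partial H$. The set of essential half-spaces is $\mathcal H_V$.

The next lemma is the form we need of the uniqueness of the minimal basis stated in [May96].

**Lemma 1** *Every basis of a solid $V\subset\mathbb R^n$ contains $\mathcal H_V$. If $|\mathcal H_V|\le h$, then $V$ is a union of at most $\sum_{i\le n}\binom hi\le\min\{2^h,(eh/n)^n\}$ intersections of elements of $\mathcal H_V$.*

**Proof:** Let $H$ be essential, with ball $B$, and fix a basis. Choose $z\in B\cap\partial H$ on no other bounding hyperplane of the basis, and $z'\notin H$ very close to $z$. Some element of the basis contains $z$ and not $z'$. It can only be $H$.

Now let $y\in V$ and $x\notin V$. Take a generic interior point $y'$ of $V$ close to $y$. The segment $[y',x)$ crosses the facet hyperplanes of the polytopes one at a time. At its last point in $V$ we therefore find an essential half-space containing $y'$ and not $x$. There are finitely many essential half-spaces and they are closed. Letting $y'\to y$, one of them contains $y$ and not $x$.

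Hence $V=\bigcup_{y\in V}\bigcap\{H\in\mathcal H_V: y\in H\}$. After a slight outward shift of the half-spaces, every membership pattern occurs on an open cell. The usual bound on the number of cells gives the count. ∎

**Definition 2.2** A *perceptron on $\mathcal H$* is a feedforward network of threshold units whose first layer computes the functions $1_H$, $H\in\mathcal H$, and whose later units read only outputs of other units. Its *size* is the number of later units. It is *monotone* if their weights are nonnegative. An *expression on $\mathcal H$* is a formula built from elements of $\mathcal H$ with $\cup$ and $\cap$. Its *length* is the number of occurrences of half-spaces.

A two-layered perceptron has size one. A solid is in $\overline{\mathcal{LP}}_2$ if it has such a perceptron on $\mathcal H_V$. We say that it is in $\overline{\mathcal{LP}}_2^{+1}$ if it has one on $\mathcal H_V\cup\{T\}$ for some half-space $T$.

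Lemma 1 gives every solid an expression on $\mathcal H_V$ of length at most $h2^h$. It also gives a monotone three-layered perceptron with weights in $\{0,1\}$ and size at most $(eh/n)^n+1$. These are the bounds we shall match. If both depth and signs are free, one can do much better.

**Proposition 2** *A solid given by a rational expression of encoding length $\ell$ has a perceptron on $\mathcal H_V$ of size $\ell^{O(1)}$.*

**Proof:** From the bits $1_H(z)$, $H\in\mathcal H_V$, linear programming finds a point $z'$ with the same bits. By Lemma 1, $z\in V$ if and only if $z'\in V$, and the latter is read from the expression. This polynomial time algorithm yields a Boolean circuit of polynomial size. ∎

We consider two recognition problems. All data are rational and the dimension is part of the input.

> $\overline{\mathcal{LP}}_2$-MEMBERSHIP: Given a solid $V$ as a list of fully dimensioned polytopes, each described by inequalities, is $V$ in $\overline{\mathcal{LP}}_2$?

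> ONE-UNIT-EXTENSION: Given a basis $\mathcal H$ and a union $V$ of intersections of its elements, is there a half-space $T$ such that $V$ has a two-layered perceptron on $\mathcal H\cup\{T\}$?

## 3 From combinatorics to geometry

**Definition 3.1** A *frame* in $\mathbb R^d$ consists of a polytope $P$ of any dimension, closed half-spaces $T_1,\dots,T_r$, and $N\ge1$ nonempty finite families $\mathcal A_1,\dots,\mathcal A_N$ of closed half-spaces. With $R_j=\bigcap_{A\in\mathcal A_j}A$, we require:

- **(F1)** A point of $P$ interior to no $T_i$ is interior to all but at most one member of each $\mathcal A_j$.
- **(F2)** For each $j$ and $A\in\mathcal A_j$, some point of $P\cap\partial A$ lies in no $T_i$ and in no $R_l$ with $l\ne j$.
- **(F3)** Each $T_i$ is hidden or exposed. It is *hidden* if every point of $P\cap\partial T_i$ is interior to some $R_j$. It is *exposed* if some point of $P\cap\partial T_i$ lies in no $R_j$ and in no other $T_l$.

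We identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}$, and extend its half-spaces to $\mathbb R^{d+1}$ by ignoring the last coordinate.

**Lemma 3** *From a rational frame in which $P$ is given by $p$ inequalities, one can compute in polynomial time a solid $V\subset\mathbb R^{d+1}$ and a two-layered perceptron for it, such that:*

1. *$V$ is a union of at most $r+N+1$ polytopes, and $V\cap P=P\cap(\bigcup_iT_i\cup\bigcup_jR_j)$.*
2. *$\mathcal H_V$ consists of the members of the $\mathcal A_j$, the exposed $T_i$, and at most $p+3$ half-spaces whose characteristic functions are constant on $P$.*
3. *The first layer of the perceptron consists of $\mathcal H_V$ and the hidden $T_i$.*

**Proof:** Relax each inequality of $P$ by $\varepsilon>0$. This gives a polytope $P'$ with $P$ in its interior. Consider the systems formed by the inequalities of $P$ and some conditions $z\in H$ or $z\notin\operatorname{int}H$, for half-spaces $H$ of the frame. We choose $\varepsilon$ so that every infeasible such system stays infeasible for $P'$. The least relaxation that makes it feasible, if there is one, is the positive optimum of a linear program of polynomial size. So one $\varepsilon$ with polynomially many bits serves for all systems. In particular, (F1) and the property of being hidden hold for $P'$.

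Put $\Omega=P'\times[-1,2]$, $R_0=\{z_{d+1}\ge1\}$, $\mathcal A_0=\{R_0\}$ and
$$V=\Omega\cap\Big(\bigcup_iT_i\cup\bigcup_{j\ge0}R_j\Big).$$

The point given by (F2) is interior to $\Omega$ and, by (F1), to the other members of $\mathcal A_j$. Near it, $V$ coincides with $A$. So $\Omega\cap R_j$ is fully dimensioned and $A$ is essential. The same argument applies to an exposed $T_i$. If $\Omega\cap T_i$ has no interior, it lies in $\partial T_i$ and $T_i$ is hidden, so this term can be dropped. Thus $V$ is a solid.

Next to a point given by (F2) there is an open subset of $P'$ outside all the $T_i$ and $R_1,\dots,R_N$. Above it, $R_0$ is essential. The side and top facets of $\Omega$ are essential where $z_{d+1}>1$. The bottom facet is essential below the interior of $P'\cap R_1$.

Let $T_i$ be hidden. Near every point of $\Omega\cap\partial T_i$ the solid coincides with $\Omega$. So $T_i$ could only be essential as a facet half-space of $\Omega$, but by (F2) it does not contain $\Omega$. By Lemma 1 nothing else is essential.

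Finally, let $\nu_j(z)$ count the members of $\mathcal A_j$ that miss $z$, and let $\nu(z)$ count the facet half-spaces of $\Omega$ that miss $z$. For integers $M>\sum_j|\mathcal A_j|$ and $M'>rM+N+1$,
$$z\in V\iff M\sum_i1_{T_i}(z)+\sum_{j\ge0}\big(1-\nu_j(z)\big)-M'\nu(z)\ge1. \tag{1}$$
Indeed, at a point of $\Omega$ in no $T_i$, condition (F1) gives $1-\nu_j=1_{R_j}$. The other cases follow from the choice of $M$ and $M'$. ∎

Our first frames come from the classical simulation of circuits by linear inequalities [DLR79]. A *program* has inputs $x_1,\dots,x_N\in\{0,\dots,m-1\}$ and $S$ gates. Each gate is a $\{0,1\}$-valued function, given by a table, of at most three inputs or earlier gates.

Let $\pi(u)=(u,u^2)$, and let $\Pi$ be the convex hull of $\pi(0),\dots,\pi(m-1)$.

- Input $j$ gets coordinates $w_j\in\Pi$. We put $D_u(w_j)=w_{j2}-2uw_{j1}+u^2$, so that $D_u(\pi(v))=(u-v)^2$.
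- Gate $\gamma$ gets a coordinate $w_\gamma\in[0,1]$. We put $D_0(w_\gamma)=w_\gamma$ and $D_1(w_\gamma)=1-w_\gamma$.

For each row of the table of $\gamma$, in which the arguments $a$ have values $u_a$ and the result is $u$, impose
$$D_u(w_\gamma)\le\sum_aD_{u_a}(w_a). \tag{2}$$
Let $P$ be the resulting polytope. Put $\eta=3^{-S-2}$, $A_{ju}=\{D_u(w_j)\ge\eta\}$ and $\mathcal A_j=\{A_{j0},\dots,A_{j,m-1}\}$. Let $z(x)$ be the point made of the $\pi(x_j)$ and of the gate values on $x$.

**Lemma 4**

1. *Every point of $P$ is interior to all but at most one member of each $\mathcal A_j$.*
2. *$z(x)\in P$, and $z(x)\in A_{ju}$ if and only if $x_j\ne u$.*
3. *If $x$ and $x'$ differ only at $j$, the segment $[z(x),z(x')]$ meets $\partial A_{jx_j}$ and no $R_l$ with $l\neq j$.*
4. *If $w\in P$ is interior to no $R_j$, its gate coordinates are within $1/9$ of those of some $z(x)$.*

**Proof:** For $u\ne v$ we have $D_u+D_v\ge1$ at the vertices of $\Pi$, hence on $\Pi$. This gives 1. At $z(x)$, inequality (2) has left side $0$ if the row applies, and right side at least $1$ otherwise. This gives 2, and 3 follows. In 4, each $j$ has a value $x_j$ with $D_{x_j}(w_j)\le\eta$. By (2) and induction, the $i$-th gate coordinate is within $3^i\eta$ of its value on $x$. ∎

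## 4 Intractability results

The class $\Theta_2^p$ consists of the problems solvable in polynomial time with logarithmically many NP queries. It is closed under complement. We use Wagner's criterion [Wag87, Wag90]. Consider lists of formulas $\varphi_1,\dots,\varphi_{2r}$ in which the satisfiable ones come first. A problem is $\Theta_2^p$-hard if the question "is the number of satisfiable formulas odd?" for such lists reduces to it.

**Theorem 5** *$\overline{\mathcal{LP}}_2$-MEMBERSHIP is $\Theta_2^p$-complete. It remains hard if a two-layered perceptron for $V$ is supplied with the input.*

**Proof:** *Upper bound.* Being essential is an NP property. A certificate is a point of $V\cap H$ and a point outside $V$, both off all the input hyperplanes and separated by $\partial H$ alone. Binary search therefore finds $h=|\mathcal H_V|$ with logarithmically many queries.

The absence of a two-layered perceptron on a given set of $h$ half-spaces is also an NP property. By Helly's theorem it is witnessed by at most $h+2$ points whose conditions on the output weights are inconsistent, and every cell contains a point of polynomial size. One last query guesses $h$ distinct essential half-spaces, their certificates and such a witness.

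*Hardness.* Take a program with $m=2$. Its inputs are a truth assignment $y$, an index in binary, and two bits $a,b$. It has gates $s_1,\dots,s_{2r}$, where $s_l=1$ exactly when the index is $l$, the assignment $y$ satisfies $\varphi_l$, and $a\ne b$. Write $s_l$ also for the coordinate of this gate. Add coordinates $t_1,\dots,t_r$ to $P$, with
$$s_{2i-1}\le t_i\le s_{2i-1}+s_{2i},\qquad T_i=\{t_i\ge1/2\}.$$
Extend $z(x)$ by $t_i=s_{2i-1}$.

Condition (F1) follows from Lemma 4(1). Any one input bit can be flipped while all the $s_l$ stay $0$, by keeping either $a=b$ or the index $0$. So Lemma 4(3) gives (F2). For (F3) there are two cases.

- If $\varphi_{2i}$ is satisfiable, take $x$ with $s_{2i}=1$ and raise $t_i$ to $1/2$ in $z(x)$. This shows that $T_i$ is exposed.
- Otherwise, by Lemma 4(4), a point interior to no $R_j$ has $t_i\le2/9$ or $t_i\ge8/9$, so $T_i$ is hidden. If $\varphi_{2i-1}$ is unsatisfiable too, only $t_i\le 2/9$ occurs. Then the interiors of the $R_j$ cover all of $P\cap T_i$.

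Let $V$ be given by Lemma 3. Suppose that the number of satisfiable formulas is even. Then $P\cap T_i$ is covered in this way for each hidden $T_i$. This property and Lemma 4(1) both survive the relaxation to $P'$. So (1) remains true after deleting the hidden $T_i$, and $V\in\overline{\mathcal{LP}}_2$.

Suppose that the number is $2i-1$, so that $T_i$ is hidden. Fix the index $2i-1$ and an assignment satisfying $\varphi_{2i-1}$. Varying $a$ and $b$ gives four points $z_{ab}$. They lie in no $T_l$ with $l\ne i$, and $z_{ab}\in V$ exactly when $a\neq b$. Every $H\in\mathcal H_V$ satisfies
$$1_H(z_{00})+1_H(z_{11})=1_H(z_{01})+1_H(z_{10}),$$
so $V\notin\overline{\mathcal{LP}}_2$. Wagner's criterion applies to the complement of our problem. ∎

Thus, unless NP = co-NP, the co-NP bound of [May96] for a prescribed basis does not extend to membership in $\overline{\mathcal{LP}}_2$. It does not survive the addition of one unit either. The next reduction borrows the use of unit vectors and their sums from Blum and Rivest [BR92].

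**Theorem 6** *ONE-UNIT-EXTENSION is $\Sigma_2^p$-complete.*

**Proof:** *Upper bound.* Whether $T$ works depends only on which cells of $\mathcal H$ meet $T$ and which meet its complement. The closure of each cell is generated by points and directions of polynomial size. It suffices to preserve the signs, on all these generators, of the affine function defining $T$. These are linear conditions on its coefficients, each of polynomial size, so they have a solution of polynomial size. Guess it, and apply the co-NP test from the proof of Theorem 5.

*A Boolean problem.* We reduce from the $\Sigma_2^p$-complete question whether $\exists a\,\forall b\;\neg\psi(a,b)$, where $\psi$ is a CNF [Sto76]. Replacing each $a_i$ by its exclusive or with one new existential variable, we may assume that $\psi(\bar a,b)=\psi(a,b)$, where $\bar a$ is the complement of $a$. Let $a$ have $k\ge2$ bits.

Consider Boolean vectors $\xi=(x,b,y)$, where $x$ has $k$ blocks $(x_{i0},x_{i1})$ and $y$ has four bits. Let $e_{i\sigma}$ be the unit vectors in the $x$-space, and let $q_a=\sum_ie_{ia_i}$. Write $|\cdot|$ for the number of ones.

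- Call $\xi$ *valid* if $x$ is supported in one block, or if $x=q_a$ for some $a$ with $\psi(a,b)=1$.
- Call $\xi$ *positive* if $|y|\ne2$ or $|x|=1$, and *negative* otherwise.

Validity has a CNF of polynomial size: two ones in different blocks imply each clause of the second alternative. Positivity has a DNF of polynomial size.

We claim that the sentence is true if and only if there are an affine function $\lambda$, a half-space $T$ and a real $M$ such that, on valid vectors, $\lambda+M1_T\ge0$ exactly at the positive ones.

Suppose that $a$ witnesses the sentence. Put $K=k^2+1$ and
$$L^+=x\cdot q_a-k\,x\cdot q_{\bar a}+K(|y|-2),\qquad L^-=x\cdot q_{\bar a}-k\,x\cdot q_a-K(|y|-2).$$
Neither $q_a$ nor $q_{\bar a}$ occurs in a valid vector. So a valid vector is positive exactly when $L^+\ge1$ or $L^-\ge1$. Take $\lambda=L^+-1$, $T=\{L^-\ge1/2\}$ and $M$ large.

Conversely, let $\lambda,T,M$ be given. Complementing $T$ if necessary, assume $M\ge0$. Call two lists of valid vectors *balanced* if they have the same length and the same sum. We use two facts about balanced lists.

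- **(i)** If one list is positive and the other negative, then $T$ contains strictly more entries of the positive one. This follows by summing $\lambda+M1_T$ over both.
- **(ii)** $T$ cannot contain all of one list and none of the other, since $T$ and its complement are convex.

First, no valid negative vector lies in $T$. Suppose that one does. Fix its $x$ and $b$, and vary $y$. All pairs $\{y,\bar y\}$ balance one another. By (i), every $y$ with $|y|\ne2$ is in $T$, and each of the three pairs of weight two has a member outside $T$. Take two such members from different pairs. Their coordinatewise minimum and maximum have weights one and three, and so lie in $T$. This contradicts (ii).

Now fix $y$ with $|y|=2$. Consider the affine function that defines $T$ and increases towards $T$. Choose $a_i$ so that its coefficient on $x_{ia_i}$ is at most its coefficient on $x_{i\bar a_i}$. Fix any $b$. If the vector with $x=e_{ia_i}$ were in $T$, so would be the one with $x=e_{i\bar a_i}$. These two balance the negative vectors with $x=0$ and $x=e_{i0}+e_{i1}$, against (ii). So the $k$ positive vectors with $x=e_{ia_i}$ lie outside $T$.

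If $\psi(a,b)=1$, these $k$ vectors balance the valid negative vector with $x=q_a$ together with $k-1$ copies of the one with $x=0$. This contradicts (i). Hence $a$ witnesses the sentence, and the claim is proved.

*The region.* Let $\xi$ have $d$ bits and let $\eta=1/(4dK)$. Let $\Omega$ be the part of $[0,1]^d$ where the literals of each validity clause sum to at least $1/2$. Put $A_j=\{\xi_j\ge\eta\}$ and $B_j=\{\xi_j\le1-\eta\}$. Let $U$ be obtained from the DNF of positivity by substituting $A_j$ for $\xi_j$ and $B_j$ for its negation. The instance is
$$V=\Omega\cap\Big(U\cup\bigcup_j(A_j\cap B_j)\Big),$$
and $\mathcal H$ is the set of half-spaces used.

On valid vectors each $1_H$, $H\in\mathcal H$, is affine, and $V$ contains exactly the positive ones. So a positive instance gives $\lambda,T,M$ as in the claim.

Conversely, take the $\lambda,T,M$ constructed from a witness. A point of $\Omega$ in no slab $A_j\cap B_j$ is within $\eta$, in each coordinate, of the Boolean vector $(1_{A_j})_j$. By the choice of $\eta$, this vector is valid and lies on the same side of $\partial T$. Let $\nu$ count the violated inequalities of $\Omega$. For $M''\gg M'\gg M$, the function
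$$\lambda(1_{A_1},\dots,1_{A_d})+M1_T+M'\sum_j(1_{A_j}+1_{B_j}-1)-M''\nu$$
is nonnegative exactly on $V$. ∎

## 5 Lower bounds for regions of $\mathcal{LP}_2$

We first allow weights of both signs. The following theorem covers, in particular, unions of intersections of essential half-spaces and their complements.

**Theorem 7** *For every sufficiently large $n$ and every $h\ge64n$, there is a solid $V\subset\mathbb R^n$ in $\overline{\mathcal{LP}}_2^{+1}$, a union of at most $n$ polytopes with $|\mathcal H_V|\le h$, that has the following property. Suppose that a three-layered perceptron on $\mathcal H_V$ with $s$ second-layer units classifies $V$. If the weights of its second layer, or those of its output unit, are integers of absolute value at most $W$, then*
$$sW\ge(h/n)^{n/100}.$$

**Proof:** Let $k=\lfloor(n-1)/5\rfloor$, and let $m$ be the largest power of two with $2nm^2\le h$. Then $m\ge4$ and $m\ge(h/n)^{1/4}$. Take the program with inputs $u_1,\dots,u_k,v_1,\dots,v_k$, read as strings of $\log_2m$ bits, and gates
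$$\gamma_i=\gamma_{i-1}+\langle u_i,v_i\rangle\bmod2,\qquad\gamma_0=0.$$
Let $T=\{w_{\gamma_k}\ge1/2\}$. One input can be varied while the output stays $0$, by setting all the others to $0$. So Lemma 4 gives a frame in $\mathbb R^{5k}$ in which $T$ is hidden.

Add at most four unused coordinates in $[0,1]$ and apply Lemma 3. We obtain $V\subset\mathbb R^n$ in $\overline{\mathcal{LP}}_2^{+1}$, a union of at most $2k+2$ polytopes, with $|\mathcal H_V|\le10km^2\le h$.

Let $Q=m^k$. The $\pm1$ matrix recording whether $z(u,v)\in V$ is a $Q\times Q$ Hadamard matrix. On these points, each essential half-space depends on $u$ alone or on $v$ alone. So each second-layer unit tests an inequality $\alpha(u)\ge\beta(v)$. We conclude with the standard arguments for inner product [HMP+93, Nis93, FKL+01].

Suppose that the second-layer weights are bounded. Then $\alpha$ takes at most $2hW+1$ values, which bounds the rank of the matrix of each unit. So the Hadamard matrix is the sign pattern of a matrix of rank at most $s(2hW+1)+1$. By Forster's theorem [For02], this rank is at least $\sqrt Q$.

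Suppose that the output weights are bounded. After sorting rows and columns, the entries where a unit fires form a staircase. Cut the rows into $\lceil Q^{1/4}\rceil$ nearly equal bands. The staircase becomes one rectangle per band and $O(Q^{7/4})$ further entries. A Hadamard matrix sums to at most $Q^{3/2}$ in absolute value on any rectangle, hence to $O(Q^{7/4})$ on the staircase. We may take the output threshold to be a half-integer of absolute value at most $sW+1/2$. Multiply the argument of the output unit by the Hadamard matrix entrywise, and sum. This gives $Q^2/2\le O(sW\,Q^{7/4})$.

In both cases $sW=\Omega(Q^{1/4}/h)$. Since $Q^{1/4}\ge(h/n)^{k/16}$ and $h\le(h/n)^{1+\log_{64}n}$, the bound follows for large $n$. ∎

We now remove the restriction on depth. A rational system $a_j\cdot y\le c_j$, $j=1,\dots,N$, in $d$ variables defines a monotone Boolean function $g$ on $N$ bits: $g(b)=1$ if the inequalities with $b_j=0$ have a common solution. Monotone functions defined by linear programs were studied by Oliveira and Pudlák [OP19].

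**Lemma 8** *For every such system there is a solid $V\in\overline{\mathcal{LP}}_2^{+1}$, of polynomial encoding length, with $N\le|\mathcal H_V|=O(N+d)$. Every monotone perceptron or expression for $V$ on $\mathcal H_V$ computes $g$ after some of its inputs are fixed to constants.*

**Proof:** Append two copies of the inequality $0\le-1$, and count them in $N$. Fixing their bits to $1$ restores $g$.

If $g(b)=1$, choose a solution $y(b)$. If $g(b)=0$, Farkas' lemma gives $\lambda(b)\ge0$, supported on $\{j:b_j=0\}$, with $\sum_j\lambda_j(b)a_j=0$ and $\sum_j\lambda_j(b)c_j=-1$. Choose all of them of polynomial size. Let $M\ge1$ be an integer of polynomial length that bounds every $\|y(b)\|_\infty$, $a_j\cdot y(b)-c_j$ and $\lambda_j(b)$.

Let $P$ be the set of $(x,t,y,\lambda)$ with $x\in[0,1]^N$, $t\in[0,1]$, $\|y\|_\infty\le M$ and
$$a_j\cdot y-c_jt\le Mx_j,\qquad 0\le\lambda_j\le M(1-x_j),\qquad \sum_j\lambda_ja_j=0,\qquad \sum_j\lambda_jc_j=t-1.$$
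It contains $z(b)=(b,1,y(b),0)$ when $g(b)=1$, and $z(b)=(b,0,0,\lambda(b))$ when $g(b)=0$. Put $\theta=1/(4NM^2)$, $\eta=\theta^2$ and
$$T=\{t\ge\theta\},\quad A_j=\{x_j\ge\eta\},\quad B_j=\{x_j+t\le1-\eta\},\quad\mathcal A_j=\{A_j,B_j\}.$$

Condition (F1) holds because $2\eta+\theta<1$. For (F2), take $b,b'$ that differ only at $j$ and that both keep an appended inequality other than the $j$-th. The segment $[z(b),z(b')]$ has $t=0$. It crosses $\partial A_j$ and $\partial B_j$, and meets no other $R_l$.

We show that $T$ is hidden. Suppose that a point of $P$ with $t=\theta$ is interior to no $R_j$. Define $b_j=0$ if $x_j\le\eta$, and $b_j=1$ otherwise. In the latter case $1-x_j\le2\theta$. If $g(b)=1$, then
$$1-\theta=\sum_j\lambda_j\big(a_j\cdot y(b)-c_j\big)\le2NM^2\theta=\tfrac12,$$
because the terms with $b_j=0$ are not positive. If $g(b)=0$, then
$$\theta=\sum_j\lambda_j(b)\,(a_j\cdot y-c_j\theta)\le NM^2\eta=\theta/4.$$
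Both are impossible.

Let $V$ be given by Lemma 3, so that $z(b)\in V$ exactly when $g(b)=1$. Take a monotone perceptron or expression for $V$ on $\mathcal H_V$, and fix the inputs that are constant on $P$. There remains a monotone function $C(\alpha,\beta)$ of the bits $\alpha_j=1_{A_j}$ and $\beta_j=1_{B_j}$. At $z(b)$ we have $\alpha=b$. If $g(b)=1$, then $\beta=0$ there, so $C(b,0)=1$. If $g(b)=0$, then $C(b,0)\le C(b,\beta)=0$. Hence $C(\cdot,0)=g$. ∎

We use four published results.

- **(A)** A threshold function of $p$ variables with nonnegative weights has an AND/OR circuit of size $p^{O(1)}$ [BW06].
- **(B)** AND/OR circuits deciding whether a $q\times q$ bipartite graph has a perfect matching have size at least $2^{q^{1/3-o(1)}}$ [CGR+25].
- **(C)** There are bipartite graphs of bounded degree, with $k+1$ pigeons and $k$ holes, whose pigeonhole formula has Nullstellensatz degree $\Omega(k)$ [AR03, MN15]. This formula has one variable per edge, and says that each pigeon has a true edge and no hole has two. Any boundary expander will do, such as a random regular bipartite graph of large constant degree with one hole deleted.
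- **(D)** Let an unsatisfiable CNF have width $w$, $p$ variables and Nullstellensatz degree $D$. Replace each variable by a separate copy of a two-party Boolean function of rank at least $12epw/D$. Then finding a falsified clause requires at least $D$ bits of deterministic communication [dR+20, Theorem 3.1].

**Theorem 9** *For infinitely many $h$ there is a solid $V\in\overline{\mathcal{LP}}_2^{+1}$ with $|\mathcal H_V|=h$, of dimension $O(h)$ and encoding length $h^{O(1)}$, such that:*

1. *every expression for $V$ on $\mathcal H_V$ has length $2^{\Omega(h)}$;*
2. *every monotone perceptron for $V$ on $\mathcal H_V$, of any depth, has size at least $2^{h^{1/6-o(1)}}$.*

**Proof:** We give two systems, each with $O(k)$ inequalities and variables. We apply Lemma 8 to their union on disjoint variables, so that $h=\Theta(k)$. The function of either system is recovered by fixing the bits of the other to $1$.

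The first system comes from a graph as in (C). Let $\rho$ be a large constant, and give each edge $e$ variables $y_{e1},\dots,y_{e\rho}$. For each vertex $v$ and each choice of indices $(i_e)_{e\ni v}$, include the inequality $\sum_{e\ni v}y_{ei_e}\ge1$ if $v$ is a pigeon, and $\sum_{e\ni v}y_{ei_e}\le1$ if $v$ is a hole.

Let one player hold a Boolean $y$, and the other an index $i_e$ for each edge. The function $(y_e,i_e)\mapsto y_{ei_e}$ has rank $\rho$. By (C) and (D), they need $\Omega(k)$ bits to find a pigeonhole clause falsified by $(y_{ei_e})_e$.

The first player forms the vector $b$ marking the inequalities violated by $y$, so $g(b)=1$. The second forms the vector $b'$ that vanishes exactly on the $2k+1$ inequalities selected by the indices. Summing these gives $k+1\le\sum_ey_{ei_e}\le k$, so $g(b')=0$. An AND/OR formula of depth $\delta$ for $g$ lets them find $j$ with $b_j=1$ and $b'_j=0$ using $\delta$ bits [KW90]. A constant number of further bits identifies a falsified clause. So $\delta=\Omega(k)$. An AND/OR formula of length $\ell$ has an equivalent one of depth $O(\log\ell)$ [Weg83], which proves 1.

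The second system says that a $q\times q$ matrix $y$ is doubly stochastic, where $q=\lfloor\sqrt k\rfloor$, and adds $y_e\le0$ for each entry $e$. Keep the former inequalities and let the bits of the latter vary. By Birkhoff's theorem, $g$ is then the perfect matching function. Now (A) and (B) prove 2. ∎

## 6 Any depth in fixed dimension

The dimension in Theorem 9 grows with $h$. For fixed $n$ we need a hard problem in which both the accepted and the rejected inputs are described by a bounded number of letters.

Fix a prime $K\ge5$ and let $k=K+1$. Let $\Sigma=\mathbb F_K^{\,b}$ and $m=K^b$, with $b\to\infty$. For $A\subset\Sigma^k$ and $I\subset\{1,\dots,k\}$, let $A_I$ be the projection of $A$ on $I$. An *$I$-fibre* of $A$ is the preimage in $A$ of a point of $A_I$. Call $A$ *$L$-uniform* if, for every $I$, the sizes of any two $I$-fibres are within a factor $L$. The following lemma is due to Alon, Newman, Shen, Tardos and Vereshchagin [ANS+07]. We include its short proof.

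**Lemma 10** *For fixed $k$ there is $L=(\log m)^{O(1)}$ such that every $A\subset\Sigma^k$ has a partition into at most $L$ sets that are $L$-uniform.*

**Proof:** Classify the elements of $A$ by the sizes of their $2^k$ fibres, rounded down to powers of two. There are at most $\tau=(1+k\log_2m)^{2^k}$ classes. Take the largest, and let its fibre sizes in $A$ lie in $[s_I,2s_I)$. It meets at most $|A|/s_I$ of the $I$-fibres.

Repeatedly delete from this class any $I$-fibre with fewer than $s_I/(2^{k+1}\tau)$ remaining elements. At most $|A|/(2\tau)$ elements are deleted. So what remains has at least $|A|/(2\tau)$ elements and is $2^{k+2}\tau$-uniform. Remove it from $A$ and repeat. The process ends after $O(\tau k\log m)$ rounds. ∎

For $x,y\in\Sigma^k$, the *colour* of the index $i$ is $\langle x_i,y_i\rangle\in\mathbb F_K$. Since $k>K$, two indices always share a colour.

The next proof follows the plan of Garg, Göös, Kamath and Sokolov [GGKS20], who discard exceptional inputs gate by gate. Their theorem gives one player a whole table for each index, which is too much information for our construction in fixed dimension. We use inner products instead, with a Fourier estimate as in [GLM+16], and we treat the two sides symmetrically through Lemma 10.

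**Lemma 11** *Let a circuit of binary AND and OR gates accept inputs $\xi^+(x)$ and reject inputs $\xi^-(y)$, for all $x,y\in\Sigma^k$. Suppose that each input node has two distinct indices that share a colour whenever the node is $1$ on $\xi^+(x)$ and $0$ on $\xi^-(y)$. Then, for fixed $K$, the circuit has at least $m^{K/8-o(1)}$ nodes.*

**Proof:** Let $d=K/8$, and let $L$ be given by Lemma 10. Suppose that $m$ is large and that there are at most $m^d/(2L)$ nodes.

*Step 1: free colours.* Let $\rho_J(A)$ be the largest fraction of $A$ in one $J$-fibre. Say that nonempty sets $A,B$ are *free outside $I$* if
$$\rho_J(A)\rho_J(B)\le4L^6m^{-3|J|/2}\quad\text{for all }J\text{ disjoint from }I.$$
In that case the colours outside $I$ take all possible joint values on $A\times B$.

To see this, let $\omega=e^{2\pi i/K}$, and let $w\in\mathbb F_K^k$ have nonempty support $J$ disjoint from $I$. The matrix with entries $\omega^{\sum_jw_j\langle x_j,y_j\rangle}$, indexed by $\Sigma^J\times\Sigma^J$, has orthogonal rows and operator norm $m^{|J|/2}$. Its average over $A\times B$ therefore has modulus at most
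$$m^{|J|/2}\sqrt{\rho_J(A)\rho_J(B)}\le2L^3m^{-1/4}<K^{-k}.$$
By Fourier inversion, every joint value has positive probability.

*Step 2: uniform sets.* Let $A,B$ be $L$-uniform, each with at least $m^{k-d}$ elements. Choose $I=I(A,B)$ to minimize $|A_I||B_I|m^{-3|I|/2}$. The empty set gives the value $1$, and $|A_I|,|B_I|\ge m^{|I|-d}$. Hence $|I|\le4d=K/2$.

Let $A^*,B^*$ be any $I$-fibres of $A,B$, and let $J$ be disjoint from $I$. Uniformity and minimality give
$$\rho_J(A^*)\rho_J(B^*)\le L^4\,\frac{|A_I||B_I|}{|A_{I\cup J}||B_{I\cup J}|}\le L^4m^{-3|J|/2}.$$
So any subsets of $A^*$ and $B^*$ of relative size at least $1/(2L)$ are free outside $I$.

*Step 3: discarding.* Visit the nodes in topological order, starting from the inputs. At each node, take the words $x$, not yet discarded, for which the node is $1$ on $\xi^+(x)$. Partition them by Lemma 10, and discard the elements of all parts smaller than $m^{k-d}$. The other parts are the *1-parts* of the node. Separately, treat in the same way the words $y$ for which the node is $0$ on $\xi^-(y)$. This gives the *0-parts*. In all, at most half of the $x$ and half of the $y$ are discarded.

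*Step 4: induction.* We claim the following for every node. If $A$ is a 1-part and $B$ is a 0-part, then every $(x,y)\in A\times B$ has two equal colours inside $I(A,B)$.

Take the first node where this fails. Let $(x,y)\in A\times B$ have distinct colours on $I=I(A,B)$, and let $A^*,B^*$ be the $I$-fibres through $x,y$. The colours on $I$ are constant on $A^*\times B^*$.

Suppose that the node is an input, with indices $i,j$. Since $|I|+2\le K$, Steps 1 and 2 give a pair in $A^*\times B^*$ with distinct colours on $I\cup\{i,j\}$. This contradicts the hypothesis.

Suppose that it is an OR gate. Every element of $A^*$ survived the visits to both children, so it lies in a 1-part of one of them. Every element of $B^*$ lies in a 0-part of each child. Hence one child has a 1-part $A'$ and a 0-part $B'$ with
$$|A^*\cap A'|\ge|A^*|/(2L),\qquad|B^*\cap B'|\ge|B^*|/L.$$
These intersections are free outside $I$, and $|I\cup I(A',B')|\le K$. So some pair in $A'\times B'$ has distinct colours on $I(A',B')$, and the claim already fails at the child. An AND gate is symmetric. This proves the claim.

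At the output node, every surviving word lies in a part. So this node has a 1-part $A$ and a 0-part $B$ of size at least $m^k/(2L)$. They are free outside $\emptyset$. Some pair in $A\times B$ therefore has distinct colours on $I(A,B)$, which contradicts the claim. ∎

**Theorem 12** *There is $c>0$ such that, for every sufficiently large fixed $n$ and all $h\ge h_0(n)$, some solid $V\subset\mathbb R^n$ has the following properties.*

1. *$V$ has an expression of length at most $h$, and a monotone three-layered perceptron with at most $h$ units in all.*
2. *Every monotone perceptron for $V$ on $\mathcal H_V$, of any depth, has size at least $h^{cn}$.*

**Proof:** By Bertrand's postulate there is a prime $K\ge n/10$ with $4k+1\le n$, where $k=K+1$. Identify $\Sigma$ with $\{0,\dots,m-1\}$, and take $\pi$ and $\Pi$ from Section 3. Let
$$\Omega=\{(t,p_1,\dots,p_k,q_1,\dots,q_k):\ 0\le t\le1,\ p_i\in t\Pi,\ q_i\in(1-t)\Pi\},$$
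with any remaining coordinates unused and confined to $[0,1]$. It contains the points
$$z^+(x)=(1,\pi(x_1),\dots,\pi(x_k),0,\dots,0),\qquad z^-(y)=(0,0,\dots,0,\pi(y_1),\dots,\pi(y_k)).$$

The affine functions
$$\alpha_{iu}=p_{i2}-2up_{i1}+u^2t,\qquad\beta_{iv}=q_{i2}-2vq_{i1}+v^2(1-t)$$
are nonnegative on $\Omega$. At $z^+(x)$ they equal $(x_i-u)^2$ and $0$. At $z^-(y)$ they equal $0$ and $(y_i-v)^2$.

A *collision* is a tuple $\kappa=(i,j,u,u',v,v')$ with $i<j$ and $\langle u,v\rangle=\langle u',v'\rangle$. Put $\alpha_\kappa=\alpha_{iu}+\alpha_{ju'}$ and $\beta_\kappa=\beta_{iv}+\beta_{jv'}$. Define
$$G=\Omega\cap\bigcap_i\bigcup_u\{\alpha_{iu}\le\tfrac1{10}\},\qquad T=\{t\ge\tfrac12\},\qquad H_\kappa=\{t-\alpha_\kappa+\beta_\kappa\ge\tfrac14\},$$
$$U=\bigcup_i\bigcap_v\{\beta_{iv}\ge\tfrac1{10}\}\ \cup\ \bigcup_\kappa\Big(H_\kappa\cap\{t+\beta_\kappa\le\tfrac34\}\Big).$$
The set $G\cap(T\cup U)$ contains every $z^+(x)$. It contains no $z^-(y)$, because there $\beta_{iy_i}=0$, and $\beta_\kappa$ is an integer and so is not in $[\frac14,\frac34]$.

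We check that $G\cap\partial T$ lies in the interior of $U$. At a point of $G\cap\partial T$, each $i$ has a letter $x_i$ with $\alpha_{ix_i}\le\frac1{10}$. If some $i$ has $\beta_{iv}>\frac1{10}$ for all $v$, we are done. Otherwise each $i$ has a letter $y_i$ with $\beta_{iy_i}\le\frac1{10}$. Two indices share a colour for $(x,y)$. The corresponding collision has $\alpha_\kappa,\beta_\kappa\in[0,\frac15]$, so both of its inequalities hold strictly.

Relax every inequality in $G\cap(T\cup U)$ by the same small $\varepsilon>0$, and call the result $V$. In the expansion as a union of intersections, nonempty terms acquire an interior and empty terms stay empty. So $V$ is a solid. No point $z^\pm$ changes its membership in any half-space.

By compactness, the relaxed $G$ meets the boundary of the relaxed $T$ only in the interior of $U$. Near such points $V$ coincides with the relaxed $G$, whose description does not involve this hyperplane. Hence the relaxed $T$ is not essential.

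By Lemma 1, every essential half-space is one of the others. Those used in $G$ contain every $z^-(y)$. Those used in $U$, apart from the $H_\kappa$, contain no $z^+(x)$. Finally, if $H_\kappa$ contains $z^+(x)$ and misses $z^-(y)$, then $(x_i,x_j,y_i,y_j)=(u,u',v,v')$, so $i$ and $j$ share a colour. Lemma 11 therefore applies to every AND/OR circuit for $V$ on $\mathcal H_V$.

The defining expression has length $O(k^2m^4)$. It also gives a monotone three-layered perceptron with $O(k^2m^4)$ units. The second layer computes $\Omega$, the $k$ unions in $G$, the half-space $T$ and the terms of $U$. The output is a conjunction of variables with one disjunction, which is a threshold function.

Take the largest $m$ for which both counts are at most $h$. As $n$ is fixed, $m=h^{1/4-o(1)}$. By (A), a monotone perceptron of size $s$ on $\mathcal H_V$ gives an AND/OR circuit with at most $(s+h)^C$ nodes, for an absolute constant $C$. Hence $(s+h)^C\ge h^{K/32-o(1)}$, and the theorem follows. ∎

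The points used in the proofs of Theorems 7, 9 and 12 lie off all the bounding hyperplanes. These bounds therefore also hold for classification that is only correct almost everywhere.

## 7 Open questions

The solids of Theorem 12 are computed with three layers, and we do not claim that they belong to $\mathcal{LP}_2$. Does the same bound hold in fixed dimension for regions with a two-layered perceptron of $h$ units? In unbounded dimension, can the exponent $1/6$ of Theorem 9 be raised to $1$?

Theorem 7 restricts the weights of one layer. Without this restriction, Proposition 2 shows that a superpolynomial bound for regions of polynomial encoding length would separate depth-two threshold circuits from general circuits of polynomial size.

Finally, the solids of Theorem 5 are unions of polynomially many polytopes. The complexity of $\overline{\mathcal{LP}}_2$-MEMBERSHIP and ONE-UNIT-EXTENSION for other input formats, such as an explicit list of vertices for each polytope, is not addressed here.
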